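# A short proof of the asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation with heteroskedastic errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrews (1991) showed that generalized $C_L$ selects an asymptotically optimal member of a discrete class of linear estimators. His conditions are that the errors are independent, with bounded moments of order $4m$ and variances bounded away from zero, that the smoothing matrices have bounded operator norm, and that the risks satisfy $\sum_h (nR_n(h))^{-m}\to0$. We give a short, self-contained proof under the same conditions. The loss and the centered criterion have the same mean, and the expected squared gradient of each is bounded by a multiple of that mean. Resampling one error at a time turns this observation into the required uniform approximation. Only the inequalities of Hölder, Minkowski, and Markov are used. Andrews's general theorems on cross-validation and generalized cross-validation follow, under his further conditions, from one additional lemma.

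## 1. Introduction

Consider the model

$$y_i=\mu_i+e_i,\qquad i=1,\dots,n,$$

in which the $\mu_i$ are unknown constants and the errors are independent with $\mathrm Ee_i=0$ and $\mathrm Ee_i^2=\sigma_i^2$. Write $y,\mu,e$ for the corresponding $n$-vectors and $\Omega=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$. The candidate estimators of $\mu$ are $M_n(h)y$, where $M_n(h)$ is a nonrandom $n\times n$ matrix and $h$ ranges over a finite or countable set $\mathscr H_n$. Least squares, series, and nearest-neighbor estimators all have this form. Loss and risk are

$$L_n(h)=n^{-1}\|M_n(h)y-\mu\|^2,\qquad R_n(h)=\mathrm EL_n(h).$$

Three rules for choosing $h$ are studied. Each takes a measurable minimizer of a criterion over $\mathscr H_n$.

(i) *Generalized $C_L$* ($GC_L$) [Mallows (1973), Andrews (1991)] minimizes

$$G_n(h)=n^{-1}\|y-M_n(h)y\|^2+2n^{-1}\operatorname{tr}M_n(h)\Omega. \tag{1.1}$$

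(ii) *Generalized cross-validation* (GCV) [Craven and Wahba (1979)] minimizes

$$\frac{n^{-1}\|y-M_n(h)y\|^2}{(1-t_n(h))^2},\qquad t_n(h)=n^{-1}\operatorname{tr}M_n(h). \tag{1.2}$$

(iii) *Cross-validation* (CV) [Stone (1974)] minimizes

$$n^{-1}\|y-\tilde M_n(h)y\|^2, \tag{1.3}$$

where $\tilde M_n(h)$ is the nonrandom matrix of delete-one predictors, whose diagonal is zero.

A choice $\hat h$ is *asymptotically optimal* if

$$\frac{L_n(\hat h)}{\inf_hL_n(h)}\xrightarrow{p}1\qquad\text{and}\qquad\frac{R_n(\hat h)}{\inf_hR_n(h)}\xrightarrow{p}1. \tag{1.4}$$

Li (1987) gave conditions for the optimality of these rules when the variances are equal. Andrews (1991) treated unequal variances by listing the changes needed in Li's proofs, which rely on the moment inequalities of Whittle (1960). Later oracle inequalities, such as those of Arlot and Bach (2009) and Peng (2026), assume Gaussian or sub-Gaussian errors and so do not cover Andrews's setting. The Li–Whittle argument is the simplest previous proof known to us at this level of generality.

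Here we prove Andrews's basic result, his Theorem 2.1*, without quoting any result from these papers. The idea is to differentiate the loss and the criterion with respect to the errors instead of expanding them. We also prove his other two general results, Theorems 3.1* and 4.1*. Our theorem numbers and assumption labels match his.

Sections 2–4 state the results for $GC_L$, GCV, and CV. Section 5 compares the proof with earlier ones and identifies the ideas it borrows. Section 6 gives an extension. All proofs are in section 7, and the proof of the main theorem is complete in section 7.1.

## 2. Generalized $C_L$

Let $\lambda(M)$ be the largest singular value of $M$. For some positive integer $m$, assume

$$\limsup_{n\to\infty}\ \sup_{h\in\mathscr H_n}\lambda(M_n(h))<\infty, \tag{A.1}$$

$$\sup_i\mathrm Ee_i^{4m}<\infty,\qquad 0<\inf_i\sigma_i^2\le\sup_i\sigma_i^2<\infty, \tag{A.2*}$$

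$$\sum_{h\in\mathscr H_n}(nR_n(h))^{-m}\to0. \tag{A.3}$$

For large $n$, (A.3) implies that $\inf_hR_n(h)$ is positive and attained. Define

$$\delta_n=\sup_{h\in\mathscr H_n}\max\left\{\left|\frac{L_n(h)}{R_n(h)}-1\right|,\ \left|\frac{G_n(h)-n^{-1}\|e\|^2}{R_n(h)}-1\right|\right\}.$$

**Theorem 2.1.** *Under (A.1), (A.2\*), and (A.3), there is a constant $C$ such that, for all large $n$,*

$$\mathrm E\delta_n^{2m}\le C\sum_{h\in\mathscr H_n}(nR_n(h))^{-m}. \tag{2.1}$$

*Moreover, $GC_L$ is asymptotically optimal.*

*Remark.* Andrews's text calls $\lambda$ the largest eigenvalue. For projections the two meanings agree. In general the singular value, which is the meaning in Li (1987), must be intended, because the theorem is false otherwise.

To see this, take $\mu=0$, standard normal errors, and $\mathscr H_n=\{1,2\}$. Let the only nonzero entry of $M_n(h)$ be $hn^{1/4}$, in position $(3,h)$. All eigenvalues vanish, and $nR_n(h)=h^2n^{1/2}$, so (A.3) holds. But

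$$nG_n(h)-\|e\|^2=h^2n^{1/2}e_h^2-2hn^{1/4}e_3e_h.$$

Hence the risk ratio in (1.4) equals 4 with probability tending to $\mathrm P(4e_2^2<e_1^2)>0$.

## 3. Generalized cross-validation

Put $v_n(h)=n^{-1}\operatorname{tr}M_n(h)M_n'(h)$. Andrews's further conditions for GCV are

$$\inf_{h}L_n(h)\xrightarrow{p}0, \tag{A.4}$$

$$t_n(h_n)^2=o(v_n(h_n))\quad\text{for every sequence }h_n\in\mathscr H_n\text{ with }v_n(h_n)\to0, \tag{A.5}$$

$$|t_n(h)|\le\gamma_1\quad\text{for all }n,h,\text{ with }0<\gamma_1<1, \tag{A.6}$$

$$t_n(h)^2\le\gamma_2v_n(h)\quad\text{for all }n,h,\text{ with }0<\gamma_2<1, \tag{A.7}$$

$$\sup_h\frac{|n^{-1}\operatorname{tr}M_n(h)\Omega-t_n(h)\,n^{-1}\operatorname{tr}\Omega|}{(1-t_n(h))R_n(h)}\to0. \tag{H.1*}$$

**Theorem 3.1.** *Under (A.1), (A.2\*), (A.3)–(A.7), and (H.1\*), GCV is asymptotically optimal.*

*Remark.* Andrews also assumes, in his (H.2*), that the diagonal entries of $M_n(h)$ are nonnegative. The proof below does not need this.

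## 4. Cross-validation

Let $\tilde R_n(h)=n^{-1}\mathrm E\|\tilde M_n(h)y-\mu\|^2$. With $m$ as in (A.2*), the conditions on the delete-one estimators are

$$\limsup_{n\to\infty}\ \sup_h\lambda(\tilde M_n(h))<\infty, \tag{A.8}$$

$$\sum_{h\in\mathscr H_n}(n\tilde R_n(h))^{-m}\to0, \tag{A.9}$$

$$\tilde R_n(h_n)/R_n(h_n)\to1\quad\text{whenever }R_n(h_n)\to0\text{ or }\tilde R_n(h_n)\to0. \tag{A.10}$$

**Theorem 4.1.** *Under (A.1), (A.2\*), (A.3), (A.4), and (A.8)–(A.10), CV is asymptotically optimal.*

## 5. Summary and comparison with earlier proofs

Write $M=M_n(h)$ and $b=(M-I)\mu$. The Li–Andrews proof of Theorem 2.1 isolates four random terms:

$$e'b,\qquad e'Me-\operatorname{tr}M\Omega,\qquad b'Me,\qquad \|Me\|^2-\operatorname{tr}M'M\Omega.$$

Each is bounded by Whittle's inequality for linear forms or by his inequality for quadratic forms, and each bound is then compared with the risk. Whittle's inequalities rest in turn on symmetrization and a Khintchine-type bound for sums of random signs; see Diakonikolas, Kane, and Nelson (2009, section 5) for an argument of this kind. Other routes to the quadratic inequality separate the diagonal from the off-diagonal part and use martingale inequalities or decoupling, as in Chen (2014).

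The present proof shortens both layers.

- The four estimates become one gradient computation, (7.5).
- The moment theory beneath them becomes Lemma 1, which takes one exchange of variables and one application of Hölder's inequality. No conditioning, random signs, martingales, decoupling, or special treatment of the diagonal is needed.

In addition, Lemma 3 replaces the appeals to Li's Theorems 3.1, 3.2, and 5.1 in the proofs for GCV and CV.

Several ingredients are borrowed. Summing moment bounds over $h$ is Li's strategy, as is viewing CV and GCV as $C_L$ for modified estimators. Lemma 1 with $q=2$ is the inequality of Efron and Stein (1981) and Steele (1986). Higher-moment versions are known from Boucheron et al. (2005) and from the martingale inequality of Rio (2009). Our proof of the lemma combines a known telescoping identity [Chatterjee (2008, Lemma 2.3), Maurer (2017, section 2.4)] with the device of testing against a power of the variable [Chatterjee (2007)]. Lemma 2 is, up to constants, Whittle's inequality in gradient form, and (7.3) is a one-coordinate version of his factorization of a difference of quadratic forms. For Gaussian errors, Bellec and Zhang (2021) use gradients to bound the variance of unbiased risk estimates.

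Our contribution is the short proof obtained by putting these ideas together. We do not revisit Andrews's verification of the assumptions for particular estimators, or his feasible version of $GC_L$.

## 6. Extensions

Andrews (1991, section 6) conjectures that $GC_L$ remains optimal with correlated errors or a weighted loss, under suitable conditions. The gradient computation covers the following case.

Let $e=\Gamma_nz$, where $\Gamma_n$ is a nonrandom $n\times N_n$ matrix and $z$ has independent, mean zero coordinates. Let $\Omega$ now be the covariance matrix of $e$. For a nonrandom positive semidefinite matrix $W_n$, use $\|x\|^2_W=x'W_nx$ in the loss and risk, and replace (1.1) by

$$n^{-1}\|y-M_n(h)y\|_W^2+2n^{-1}\operatorname{tr}W_nM_n(h)\Omega. \tag{6.1}$$

**Theorem 6.1.** *Suppose that (A.1) holds, the coordinates of $z$ satisfy (A.2\*), the weighted risk satisfies (A.3), and $\lambda(\Gamma_n)$ and $\lambda(W_n)$ are bounded. Then a minimizer of (6.1) is asymptotically optimal for the weighted loss.*

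Like (1.1), this criterion requires knowledge of $\Omega$.

## 7. Proofs

Write $\|X\|_q=(\mathrm E|X|^q)^{1/q}$ for a random variable and $|M|_F^2=\sum_{i,j}M_{ij}^2$ for a matrix. Put

$$\sigma=\inf_i\sigma_i,\qquad\kappa=\sup_i\|e_i\|_{4m},$$

so that $0<\sigma\le\sigma_i\le\kappa<\infty$. We take $n$ large enough that $\lambda(M_n(h))\le K$ for a fixed $K$ and all $h$. The letter $C$ denotes constants that do not depend on $n$, $h$, or the function under consideration.

### 7.1. The main theorem

Let $e^*$ be an independent copy of $e$, and let $e^{(i)}$ be $e$ with its $i$th coordinate replaced by $e_i^*$.

**Lemma 1.** *If $q\ge2$ is an even integer and $\|f(e)\|_q<\infty$, then*

$$\|f(e)-\mathrm Ef(e)\|_q^2\le\frac{q-1}{2}\sum_{i=1}^n\|f(e)-f(e^{(i)})\|_q^2. \tag{7.1}$$

*Proof.* We may assume $\mathrm Ef(e)=0$. Put $X=f(e)$, $X_i=f(e^{(i)})$, and

$$D_i=f(e_1^*,\dots,e_{i-1}^*,e_i,\dots,e_n)-f(e_1^*,\dots,e_i^*,e_{i+1},\dots,e_n).$$

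Then $D_i$ has the law of $X-X_i$, and $\sum_iD_i=X-f(e^*)$, where $f(e^*)$ is centered and independent of $X$. Exchanging $e_i$ with $e_i^*$ preserves the joint law and sends $(X,D_i)$ to $(X_i,-D_i)$. Therefore

$$\mathrm EX^q=\sum_i\mathrm EX^{q-1}D_i=\frac12\sum_i\mathrm E\,(X^{q-1}-X_i^{q-1})D_i=\frac12\sum_i\sum_{k=0}^{q-2}\mathrm E\,X^kX_i^{q-2-k}(X-X_i)D_i.$$

By Hölder's inequality, each expectation on the right is at most $\|X\|_q^{q-2}\|X-X_i\|_q^2$. Divide by $\|X\|_q^{q-2}$, the case $X=0$ being trivial. □

**Lemma 2.** *Under (A.2\*), every polynomial $f$ of degree at most two satisfies*

$$\|f(e)-\mathrm Ef(e)\|_{2m}^2\le C\,\mathrm E\|\nabla f(e)\|^2,$$

*where $C$ depends only on $m$, $\sigma$, and $\kappa$.*

*Proof.* For an affine function $g(e)=a+c'e$, Lemma 1 with $q=4m$ gives

$$\|g(e)\|_{4m}\le|a|+C\|c\|\le C\|g(e)\|_2, \tag{7.2}$$

since $\|e_i-e_i^*\|_{4m}\le2\kappa$ and $\|g(e)\|_2^2\ge a^2+\sigma^2\|c\|^2$.

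Each $\partial_if$ is affine, so the trapezoid rule is exact:

$$f(e)-f(e^{(i)})=(e_i-e_i^*)\,\frac{\partial_if(e)+\partial_if(e^{(i)})}{2}. \tag{7.3}$$

By the Cauchy–Schwarz inequality and (7.2),

$$\|f(e)-f(e^{(i)})\|_{2m}\le2\kappa\|\partial_if(e)\|_{4m}\le C\|\partial_if(e)\|_2.$$

Now apply Lemma 1 with $q=2m$. □

*Proof of Theorem 2.1.* Fix $h$. Write $M=M_n(h)$, $b=(M-I)\mu$, and $u=My-\mu=b+Me$. Then

$$r:=nR_n(h)=\mathrm E\|u\|^2=\|b\|^2+\sum_{i,j}M_{ij}^2\sigma_j^2\ \ge\ \sigma^2|M|_F^2. \tag{7.4}$$

For $\theta\in\{0,1\}$, let

$$f_\theta(e)=\|u\|^2-2\theta\,(e'u-\operatorname{tr}M\Omega).$$

Then $f_0=nL_n(h)$ and, since $y-My=e-u$, also $f_1=nG_n(h)-\|e\|^2$. Both have mean $r$, and

$$\nabla f_\theta=2M'u-2\theta\,(u+M'e). \tag{7.5}$$

We have $\|M'u\|\le K\|u\|$ and $\mathrm E\|M'e\|^2\le\kappa^2|M|_F^2$, so (7.4) gives $\mathrm E\|\nabla f_\theta\|^2\le Cr$. By Lemma 2,

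$$\mathrm E|f_\theta/r-1|^{2m}\le Cr^{-m}.$$

Summing over $\theta$ and $h$ proves (2.1). By (A.3) and Markov's inequality, $\delta_n\xrightarrow{p}0$.

Let $\hat h$ minimize $G_n$. When $\delta_n<1$, every $h$ satisfies

$$(1-\delta_n)R_n(\hat h)\le G_n(\hat h)-n^{-1}\|e\|^2\le G_n(h)-n^{-1}\|e\|^2\le(1+\delta_n)R_n(h). \tag{7.6}$$

This gives the risk half of (1.4). The loss half follows because, for any choice $\hat h$, on the same event,

$$1\le\frac{L_n(\hat h)}{\inf_hL_n(h)}\le\frac{1+\delta_n}{1-\delta_n}\cdot\frac{R_n(\hat h)}{\inf_hR_n(h)}. \tag{7.7}$$

□

### 7.2. The two cross-validation theorems

**Lemma 3.** *Assume (A.1), (A.2\*), (A.3), and (A.4). Let $\hat h$ minimize a criterion $S_n$, and let $Q_n(h)>0$ be nonrandom. Suppose that*

*(a) $\sup_h\big|(S_n(h)-n^{-1}\|e\|^2)/Q_n(h)-1\big|\xrightarrow{p}0$;*

*(b) $Q_n(h_n)/R_n(h_n)\to1$ whenever $R_n(h_n)\to0$ or $Q_n(h_n)\to0$.*

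*Then $\hat h$ is asymptotically optimal.*

*Proof.* Let $h_n^0$ minimize $R_n$. Since $(1-\delta_n)R_n(h_n^0)\le\inf_hL_n(h)$ when $\delta_n<1$, (A.4) gives $R_n(h_n^0)\to0$. By (b), $Q_n(h_n^0)\sim R_n(h_n^0)$.

By (a) and the comparison in (7.6), there are constants $\varepsilon_n\downarrow0$ such that, with probability tending to one, $\hat h$ lies in the nonrandom set

$$\mathscr B_n=\{h:Q_n(h)\le(1+\varepsilon_n)Q_n(h_n^0)\}.$$

Any sequence $h_n\in\mathscr B_n$ has $Q_n(h_n)\to0$, so (b) gives

$$R_n(h_n)\sim Q_n(h_n)\le(1+\varepsilon_n)Q_n(h_n^0)\sim R_n(h_n^0).$$

As the sequence is arbitrary, $\sup_{h\in\mathscr B_n}R_n(h)/R_n(h_n^0)\to1$. This proves the risk half of (1.4), and (7.7) gives the loss half. □

*Proof of Theorem 3.1.* Suppress $n$ and $h$. Li's nil-trace estimator has matrix $\bar M=(M-tI)/(1-t)$; denote its risk by $\bar R$. We check the hypotheses of Lemma 3 with $Q_n=\bar R$, using the identities

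$$y-\bar My=\frac{y-My}{1-t},\qquad(1-t)(\bar My-\mu)=u-te=b+(M-tI)e. \tag{7.8}$$

Since $|M-tI|_F^2=n(v-t^2)$, the second identity and (A.7) give

$$(1-t)^2n\bar R\ge\|b\|^2+\sigma^2(1-\gamma_2)|M|_F^2\ge(1-\gamma_2)(\sigma/\kappa)^2\,nR.$$

By (A.6), it follows that $\bar R\ge cR$ for a constant $c>0$, and that $\lambda(\bar M)\le(K+1)/(1-\gamma_1)$. Thus the family $\bar M$ satisfies (A.1) and (A.3), and (2.1) applies to it.

By the first identity in (7.8), the GCV criterion equals the $GC_L$ criterion for $\bar M$ minus

$$2n^{-1}\operatorname{tr}\bar M\Omega=2\,\frac{n^{-1}\operatorname{tr}M\Omega-t\,n^{-1}\operatorname{tr}\Omega}{1-t}.$$

By (H.1*) and $\bar R\ge cR$, this term is $o(\bar R)$ uniformly in $h$. Hence (a) holds.

For (b), take a sequence along which $R\to0$ or $\bar R\to0$. In either case $R\to0$. By (7.4), $v\le R/\sigma^2\to0$, so (A.5) gives $t^2=o(R)$, and in particular $t\to0$. Minkowski's inequality applied to $u-te$ in (7.8) yields

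$$\big|(1-t)\bar R^{1/2}-R^{1/2}\big|\le\kappa|t|=o(R^{1/2}).$$

Therefore $\bar R/R\to1$. □

*Proof of Theorem 4.1.* Since $\tilde M_n(h)$ has zero diagonal, $\operatorname{tr}\tilde M_n(h)\Omega=0$. So (1.3) is the $GC_L$ criterion for the family $\tilde M_n(h)$. By (A.8) and (A.9), the bound (2.1) applies to this family and gives (a) of Lemma 3 with $Q_n=\tilde R_n$. Condition (b) is (A.10). □

### 7.3. The extension

*Proof of Theorem 6.1.* Define $\sigma$ and $\kappa$ from $z$, and suppress $n$ and $h$. With $u=b+M\Gamma z$, we have

$$r:=nR=\mathrm Eu'Wu\ge\sigma^2|W^{1/2}M\Gamma|_F^2.$$

Put $f_\theta(z)=u'Wu-2\theta(e'Wu-\operatorname{tr}WM\Omega)$. Then $f_0$ is $n$ times the weighted loss, and $f_1$ is $n$ times (6.1) minus $e'We$. Both have mean $r$, and

$$\nabla f_\theta=2\Gamma'M'Wu-2\theta\,(\Gamma'Wu+\Gamma'M'W\Gamma z).$$

Now $\mathrm E\|Wu\|^2\le\lambda(W)r$ and

$$\mathrm E\|\Gamma'M'W\Gamma z\|^2\le\kappa^2\lambda(W^{1/2}\Gamma)^2\,|W^{1/2}M\Gamma|_F^2\le Cr.$$

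Hence $\mathrm E\|\nabla f_\theta\|^2\le Cr$. The constant in Lemma 2 does not depend on the number of variables. The proof therefore ends as that of Theorem 2.1 does, with $e'We$ in place of $\|e\|^2$. □
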